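# Exact Trace Counts for List Reconstruction from Insertions in Long Synchronization Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A codeword of a $q$-ary code of length $n$ and minimum edit distance $2\ell$ is observed through distinct traces, each formed by $t$ insertions. Sala, Gabrys, Schoeny and Dolecek found how many traces guarantee unique reconstruction, by computing the largest intersection of two insertion balls. We give an exact formula for the largest intersection of $m$ such balls, and hence for the number of traces that guarantees a list of at most $m-1$ codewords. The formula is proved for $n\ge (m-1)(2\ell-1)+\ell$ in two ranges: for every $t$ when $m\le 3$, and for every $m$ when $t/((q-1)n)$ is below a small explicit constant depending only on $m$ and $\ell$. For fixed $t>\ell$ and large $n$, it determines the worst-case list size for every number of traces above an explicit threshold. At the threshold the list can be linear in $n$.

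## I. Introduction

We study the following question. A codeword of an $(\ell-1)$-insertion/deletion-correcting $q$-ary code of length $n$ is sent repeatedly through a channel that makes $t\ge\ell$ insertions. How many distinct outputs, called traces, ensure that fewer than $m$ codewords are consistent with all of them?

Let $I_q(n,t)=\sum_{i=0}^t\binom{n+t}{i}(q-1)^i$ be the size of an insertion ball. For $r\in\{0,\dots,\ell\}^m$ put $e(r)=\ell+\sum_k r_k-2\min_k r_k$, and define
$$
\mathcal N_q(n,t,\ell;m)=\sum_{r\in\{0,\dots,\ell\}^m}\ \prod_{k=1}^m\binom{\ell}{r_k}\sum_{i=0}^{t-e(r)}\binom{m\ell+i-1}{i}(q-2)^i\,I_q\big(n-m\ell+e(r),\,t-e(r)-i\big).\tag{1}
$$
Our main result is that the answer, in the worst case over codes, is exactly $\mathcal N_q(n,t,\ell;m)+1$. We prove this for $n\ge(m-1)(2\ell-1)+\ell$, provided that $m\le 3$ or $(q-1)n\ge 3^{(m+1)(m\ell+1)}t$. Thus lists of size two are settled for any number of insertions, and lists of any fixed size for up to a small linear number of insertions.

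The reconstruction model is due to Levenshtein [2], [3], who solved the case $m=2$, $\ell=1$. Sala, Gabrys, Schoeny and Dolecek [1] solved $m=2$ for every $\ell$, and theirs is the theorem we extend. Later work on insertions includes codes designed for a given number of traces [4], [5], and asymptotic bounds for two balls whose intersection at a smaller radius is limited [6]. These results concern pairs of codewords, as do the results for deletion-correcting codes in [7], [8].

The closest work on more than two insertion balls is by Abu-Sini and Yaakobi [9]. They treat uncoded binary sequences ($q=2$, $\ell=1$), and we claim no novelty in that case. Zhu [10] studies the uncoded binary problem for deletions. We know of no earlier exact formula for three or more insertion balls with $\ell\ge2$.

For binary substitution errors, Yaakobi and Bruck [11] solved the coded problem for three balls. Junnila, Laihonen and Lehtilä [12] solved it for $m$ balls at large lengths, where words of equal weight with disjoint supports are extremal. Our formula is modeled on that configuration, and for $q=2$ it gives the same count at length $n+t$. The additional difficulty with insertions is that the positions at which codewords disagree depend on the part of the trace already read.

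Section II contains the setup and two basic claims. Section III proves the formula and derives special cases. Section IV applies it to list sizes, and Section V concludes. Two technical arguments are placed in the appendix.

## II. Preliminaries

### A. Problem setup

Let $\mathbb F_q=\{0,\dots,q-1\}$. For $X\in\mathbb F_q^n$, let $I_t(X)$ be the set of its supersequences of length $n+t$. This set has size $I_q(n,t)$ for every $X$ (see [1], [3]). The edit distance $d_e$ counts insertions and deletions. We wish to compute
$$
N_q^+(n,t,\ell;m)=\max\Big\{\,\big|I_t(X_1)\cap\dots\cap I_t(X_m)\big| \;:\; X_k\in\mathbb F_q^n,\ \ d_e(X_j,X_k)\ge2\ell\text{ for }j\ne k\Big\}.
$$
Some code of minimum distance at least $2\ell$ has $m$ codewords sharing $M$ distinct traces if and only if $M\le N_q^+(n,t,\ell;m)$.

### B. Notation

The length of $X$ is $|X|$. For a list $\mathcal X$ of sequences, $c_N(\mathcal X)$ is the number of common supersequences of length $N$, and $\sigma(\mathcal X)$ is the least length of a common supersequence. Recall that $d_e(X,Y)=2\sigma(X,Y)-|X|-|Y|$. We set $0^0=1$, and $I_q(n,t)=0$ for $t<0$.

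For a symbol $b$, let $X^b$ be $X$ with its first symbol removed if that symbol is $b$, and let $X^b=X$ otherwise. Applying this to each member of $\mathcal X$ gives $\mathcal X^b$. A sequence $bW$ contains $X$ as a subsequence if and only if $W$ contains $X^b$. In particular,
$$\sigma(X^b,Y^b)\ge\sigma(X,Y)-1.\tag{2}$$
We say that $X$ *rejects* $b$ if $X$ is nonempty and does not start with $b$.

We use Laurent series in $z$, or equivalently in $x$, where
$$x=\frac{z}{1-(q-1)z},\qquad p=\frac{x}{1+x}=\frac{z}{1-(q-2)z}.$$
The lowest exponent of a series $F$ is $\operatorname{ord}F$, with $\operatorname{ord}0=\infty$. We need two notions of positivity.

- $F\ge0$ means that $F$ is zero or its lowest coefficient is positive. The order of a sum of such series is the least order of a summand.
- $F\succeq0$ means that all coefficients of $F/(1-qz)$, expanded in $z$, are nonnegative.

The second property implies the first. It is preserved under multiplication by $x$, by $p$, and, if $q\ge3$, by $p/(1+p)=z/(1-(q-3)z)$. Also $1-x\succeq0$, because $(1-x)/(1-qz)=1/(1-(q-1)z)$. Finally, put
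$$G(\mathcal X)=(1-qz)\sum_{N\ge0}c_N(\mathcal X)z^N .$$
This series has order $\sigma(\mathcal X)$ and integer coefficients in $x$. If $\mathcal X'$ is a sublist of $\mathcal X$, then $G(\mathcal X')\succeq G(\mathcal X)$. If all the sequences are empty, then $G=1$.

### C. Basic claims

The first claim is the first-symbol recursion of [3] and [1], written for generating functions.

**Claim 1.** *Suppose that some member of $\mathcal X$ is nonempty, and let $B$ be a set of $c$ symbols containing all the first symbols. Then*
$$(1+(c-1)x)\,G(\mathcal X)=x\sum_{b\in B}G(\mathcal X^b).$$

*Proof.* Sorting supersequences by their first symbol gives $G(\mathcal X)=z\sum_{b\in\mathbb F_q}G(\mathcal X^b)$. For $b\notin B$ we have $\mathcal X^b=\mathcal X$, and $1/z-(q-c)=1/x+c-1$. ∎

For a single sequence this gives $G(X)=x^{|X|}$. Therefore
$$[z^N]\ \frac{x^j}{1-qz}=I_q(j,N-j)\qquad(j\ge0).\tag{3}$$

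**Claim 2.** *If $\mathcal X$ consists of $m\ge2$ sequences of length $n$, the coefficient of $x^{n+j}$ in $G(\mathcal X)$ has absolute value at most $3^{mj}$.*

*Proof.* Consider any $m$ sequences, of average length $\bar n$. We show by induction on the total length that $G$ is analytic on $|x|\le3^{-m}$ and that $|G|\le|x|^{\bar n}$ on the boundary circle. This is clear if all the sequences are empty.

If there are $c$ distinct first symbols, each of them shortens at most $m-c+1$ sequences. On the circle, Claim 1 then gives
$$|G|\le\frac{c\,3^{-(c-1)}}{1-(c-1)3^{-m}}\,|x|^{\bar n}.$$
The fraction is $1$ for $c=1$ and at most $(2/3)/(8/9)$ for $c\ge2$. Cauchy's estimate finishes the proof. ∎

## III. Maximum Number of Common Supersequences of $m$ Codewords

**Theorem 3.** *Let $q,m\ge2$, $t\ge\ell\ge1$ and $n\ge(m-1)(2\ell-1)+\ell$. Suppose that*

1. *$m\le3$, or*
2. *$(q-1)n\ge3^{(m+1)(m\ell+1)}\,t$.*

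*Then $N_q^+(n,t,\ell;m)=\mathcal N_q(n,t,\ell;m)$.*

For $m=2$ this is another expression for the maximum found in [1, Theorem 5]. In all cases the maximum is attained by binary sequences that depend on neither $q$ nor $t$. We have not optimized the constant in condition 2.

### A. Proof

By (3) and the expansion of $p^{m\ell}$ in $z$, the number (1) is the coefficient of $z^{n+t}$ in $S_m/(1-qz)$, where
$$S_m=p^{m\ell}\sum_{r\in\{0,\dots,\ell\}^m}\ \prod_k\binom{\ell}{r_k}\,x^{\,n-m\ell+e(r)}.\tag{4}$$
We first construct codewords with $G=S_m$. The main step then shows that $S_m-G\ge0$ for any $m$ codewords, that is, the first nonzero coefficient of the difference is positive. If that coefficient comes early, it outweighs all later ones under condition 2. If it comes late, or if $m\le3$, we prove the stronger relation $S_m-G\succeq0$.

#### 1) The extremal sequences

Call a symbol of a binary sequence a *repeat* if it equals its predecessor, where the predecessor of the first symbol is taken to be $0$. Put $o_k=(k-1)(2\ell-1)$. For $1\le k\le m$, let $Z_k$ be the infinite binary sequence whose repeats are exactly at positions $o_k+1,\dots,o_k+\ell$. Let $Z_0=1010\cdots$.

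For $\ell=2$, the first eight symbols of $Z_1,Z_2,Z_3$ are $00101010$, $10111010$ and $10101000$.

**Lemma 4.** *Let $n\ge o_m+\ell$, and let $X_k$ be the prefix of $Z_k$ of length $n$. Then $G(X_1,\dots,X_m)=S_m$, and $d_e(X_j,X_k)=2\ell$ for $j\ne k$.*

*Proof.* Feed in binary symbols one at a time, replacing each $Z_k$ by $Z_k^b$ when $b$ is fed. Call $Z_k$ *marked* at a step if its current first symbol equals the symbol fed last, which is $0$ at the start. A sequence that did not advance at the last step is unmarked. One that did advance is marked exactly when its new first symbol is a repeat. So each repeat causes one mark, and all unmarked sequences start with the same symbol.

No two sequences are marked at the same step. To see this, note that $Z_k$ advances together with $Z_0$ until its first mark, when both have advanced $o_k$ times. From one mark of $Z_k$ to the next, the symbols fed have the form $\bar b\cdots\bar b\,b$, so $Z_0$ advances at most twice. At every mark of $Z_k$, the number of advances of $Z_0$ therefore lies in $[o_k,o_k+2\ell-2]$. These intervals are disjoint.

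Now expand $G$ by Claim 1. At a step without a mark, let $B$ consist of the common first symbol, which gives a factor $x$. At a step with a mark, let $B=\{0,1\}$, which gives a factor $p$. Stop after the $m\ell$-th marked step. Before each step the last repeat of $X_m$ is still present, so Claim 1 applies.

A branch of this expansion is determined by the choices at the marked steps. Suppose that it has $g$ unmarked steps and that $Z_k$ advances at $r_k$ of its own marks. Then $Z_k$ advances $g+r_k+\sum_{j\ne k}(\ell-r_j)$ times in total. At the end all the $Z_k$ have become the same alternating sequence. Hence the remainders of the $X_k$ are prefixes of the longest remainder, which has length $n-m\ell+e(r)-g$. The branch contributes $p^{m\ell}x^{n-m\ell+e(r)}$, and summing over branches gives (4).

The same computation for two of the sequences gives $G(X_j,X_k)=S_2$. This has order $n+\ell$, so $d_e(X_j,X_k)=2\ell$. ∎

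#### 2) A more general problem

As in [1], the induction must allow unequal lengths. A *system* is a nonempty list $\mathcal X$ of sequences $X_k$, each with a *floor* $f_k$ and a *ceiling* $h_k\ge f_k$. These numbers lie either all in $\mathbb Z$ or all in $\mathbb Z+\frac12$, and the members of that set are called *levels*. We require
$$|X_k|\ge h_k+f_k,\qquad \sigma(X_j,X_k)\ge h_j+h_k\quad(j\ne k).\tag{5}$$
Put $d_k=h_k-f_k$, $D=\sum_kd_k$ and $\phi=\max_kf_k$. The system is *exact* if $|X_k|=h_k+f_k$ for all $k$. In an exact system, the second condition in (5) says that $d_e(X_j,X_k)\ge d_j+d_k$.

Let $r_k$ be independent binomial variables with $d_k$ trials and success probability $p$. Define the rational functions
$$S=\mathbb E\,x^{2\max_k(h_k-r_k)},\qquad \Delta=S-G(\mathcal X).$$
A system with one sequence has $S=x^{h_1+f_1}$. Any $m$ sequences of length $n$ at pairwise distance at least $2\ell$ form an exact system with
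$$h_k=\tfrac{n+\ell}2,\qquad f_k=\tfrac{n-\ell}2,\qquad S=S_m.\tag{6}$$

Summing over levels $w$, we have
$$S=\sum_wT_w,\qquad T_w=(1-x^2)\,x^{2w}\prod_kA_k(w),\qquad A_k(w)=\Pr(r_k\ge h_k-w).$$
For $w<\phi$ the term $T_w$ is zero. For $w\ge\phi$ it is positive, of order
$$\gamma(w)=2w+\sum_k\max(h_k-w,0).$$
Thus $S\ge0$ and $\operatorname{ord}S=\min_{w\ge\phi}\gamma(w)$.

We next assign a *lead symbol* $a$ to each system. The system is *regular* if some symbol $a$ satisfies both of the following conditions, and in that case we fix such an $a$.

- **(R1)** At most one sequence with ceiling above $\phi$ rejects $a$.
- **(R2)** Some sequence with floor $\phi$ has ceiling above $\phi$ or does not reject $a$.

An irregular system also receives a *critical level* $u$.

- *Type I.* There is a level $u>\phi$ such that every symbol is rejected by at least two sequences with ceiling at least $u$. Take the largest such $u$, and choose $a$ rejected by at most one sequence with ceiling above $u$.
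- *Type II.* There is no such level. Take $u=\phi$, and choose $a$ satisfying (R1).

Both types have the following property.

- **(P)** At least three sequences have ceiling at least $u$, and each $b\ne a$ is rejected by at least two of them.

In Type I, some nonempty sequence has ceiling at least $u$, and two further such sequences reject its first symbol. This gives (P).

In Type II, (R2) fails for $a$. So every sequence with floor $u$ has ceiling $u$ and rejects $a$. Let $X_j$ be one of them, with first symbol $b_0$. Since $b_0$ satisfies (R2), it violates (R1), and two sequences with ceiling above $u$ reject $b_0$. One of these starts with $a$. That sequence and $X_j$ reject every symbol other than $a$ and $b_0$, which gives (P).

For each symbol $b$ we make $\mathcal X^b$ into a system, the *$b$-child*.

- Let $b\ne a$. A sequence starting with $b$ receives ceiling $h_k-1$ and floor $\min(f_k,h_k-1)$. The others keep their data.
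- Let $b=a$. A sequence rejecting $a$ first has its floor raised to $\min(f_k+1,h_k)$. Then all floors and ceilings are lowered by $\frac12$.

The children satisfy (5), by (2). We write $S^b,T^b_w,\Delta^b$ for their series.

It is convenient to describe the $a$-child in *shifted* terms, adding $\frac12$ to its levels and $1$ to its values of $\sigma$. In these terms the ceilings are unchanged and no value of $\sigma$ decreases. Moreover, $\sigma(X_i,X_j)$ increases by one if both sequences reject $a$, including when $i=j$.

If some sequence is nonempty, Claim 1 with $B=\mathbb F_q$ gives
$$(1+(q-1)x)\,\Delta=x\sum_b\Delta^b+E,\qquad\text{where } E=(1+(q-1)x)\,S-x\sum_bS^b.\tag{7}$$

**Lemma 5.** *A regular system has $E=0$. An irregular system has $\operatorname{ord}E>\gamma(u)$.*

*Proof.* Write $E=\sum_wE_w$, with
$$E_w=(1+(q-1)x)T_w-xT^a_{w-1/2}-x\sum_{b\ne a}T^b_w .$$
The factor belonging to $X_k$ is the same in all these terms, unless $X_k$ rejects $a$ and $h_k>w$. If there is no such $k$, then $E_w=0$.

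Suppose that there is exactly one such $k$, that $d_k\ge1$, and that $X_k$ starts with $b$. Conditioning on one trial gives $(1+x)A_k(w)=A_k^a(w-\frac12)+xA_k^b(w)$, so again $E_w=0$. These two cases cover all $w\ge\phi$ in a regular system and all $w\ge u$ in an irregular one.

In a regular system, the sequence given by (R2) has floor at least $\phi$ in every child, in shifted terms for the $a$-child. So all terms with $w<\phi$ vanish.

In an irregular system, let $w<u$. By (P),
$$\gamma(w)\ge\gamma(u)+(u-w).\tag{8}$$
Hence $T_w$ and $xT^a_{w-1/2}$ have order above $\gamma(u)$. For $b\ne a$, two sequences with ceiling at least $u$ keep their ceilings in the $b$-child. Each contributes $(h_k-u)+(u-w)$ to the order of $T_w^b$. Every other sequence contributes at least $\max(h_k-u,0)$. Therefore $\operatorname{ord}(xT_w^b)>\gamma(u)$. ∎

#### 3) The first nonzero coefficient

The error $E$ may be negative. We show that an irregular system also has a positive contribution to $\Delta$ of lower order.

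A system has a *surplus at level $v$* if $v\ge\phi$ and there are indices $j,i$, possibly equal, such that

- **(C1)** $\sigma(X_j,X_k)>h_k+f_k$ for every $k$ with $h_k>v$;
- **(C2)** $h_i\ge v$ and $\sigma(X_j,X_i)>h_i+v$.

The *order* of the surplus is $\gamma(v)$. The conditions read the same in shifted terms. A surplus of the $a$-child at shifted level $w$ has order $\gamma(w)-1$, where $\gamma$ refers to the parent.

**Lemma 6.**

1. *Suppose that every sequence with ceiling above $v$ has floor below $v$. Let $X_j$ have ceiling $v$ and reject $a$. If $f_j=v$, or if another sequence with ceiling at least $v$ rejects $a$, then the $a$-child has a surplus of order $\gamma(v)-1$. This applies to every irregular system, with $v=u$.*
2. *Suppose that a system has a surplus at level $v$, and that at most one sequence with ceiling above $v$ rejects $a$. Then either $\sigma(\mathcal X)>\gamma(v)$, or some child has a surplus of order at most $\gamma(v)-1$.*

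*Proof.* We describe the $a$-child in shifted terms throughout.

*Part 1.* All floors in the $a$-child are at most $v$. If $h_k>v$, the parent satisfies $\sigma(X_j,X_k)\ge h_k+v>h_k+f_k$. The floor $f_k$ increases only if $X_k$ rejects $a$, and then $\sigma(X_j,X_k)$ increases too. This proves (C1).

Take $i=j$ if $f_j=v$, and otherwise let $X_i$ be the other rejecting sequence. In the parent $\sigma(X_j,X_i)\ge h_i+v$, and this value increases by one, which proves (C2). The hypotheses hold in Type I by the choice of $u$ and $a$, and in Type II by the failure of (R2).

*Part 2.* Fix $j$ from the surplus, and choose $i$ in (C2) with $h_i>v$ if possible. If no sequence with ceiling above $v$ rejects $a$, the $a$-child keeps the surplus at level $v$. Otherwise let $X_k$ be the one that does, and let $b$ be its first symbol. There are three cases.

*Case A: $X_j$ starts with $b$.* In the $a$-child, $f_k$ and $\sigma(X_j,X_k)$ both increase by one, so (C1) and (C2) persist. If $f_k<v$, this is a surplus at level $v$.

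If $f_k=v$, then (C1) gives $\sigma(X_j,X_k)>h_k+v$ in the parent. When $h_k$ is the only ceiling above $v$, the right side equals $\gamma(v)$, so $\sigma(\mathcal X)>\gamma(v)$. When at least two ceilings exceed $v$, we have $\gamma(v+1)\le\gamma(v)$, and the indices $j,k$ give a surplus of the $a$-child at level $v+1$.

*Case B: $X_j$ does not start with $b$, and either $i=k$ or $X_i$ does not start with $b$.* Pass to the $b$-child. No floor increases, and $h_k$ is the only ceiling above $v$ that changes. It drops by one, while $\sigma(X_j,X_k)$ drops by at most one. The other instances of (C1) and (C2) are unchanged. So the $b$-child has a surplus at level $v$, of order $\gamma(v)-1$.

*Case C: $X_j$ does not start with $b$, while $i\ne k$ and $X_i$ starts with $b$.* Since $X_i$ rejects $a$, we have $h_i=v$. By the choice of $i$, no index with ceiling above $v$ satisfies (C2). By (C1), all such indices have floor below $v$. Part 1 now applies to the two rejecting sequences $X_i$ and $X_k$. ∎

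**Lemma 7.** *Every system has the following properties.*

- **(A)** *$\Delta\ge0$.*
- **(B)** *If the system has a surplus at level $v$, or is irregular with critical level $v$, then $\operatorname{ord}\Delta\le\gamma(v)$.*

*Proof.* Systems whose sequences are all empty are treated in Appendix A. We prove by induction on an integer $\nu$ that, for all systems, (A) holds whenever $\operatorname{ord}\Delta\le\nu$ and (B) holds whenever $\gamma(v)\le\nu$. For $\nu<0$ this is immediate, because $G$ has no negative powers, $S\ge0$, and $\operatorname{ord}S\le\gamma(v)$.

Assume the statement for $\nu-1$. Take a system with a nonempty sequence, and put $\mu=1+\min_b\operatorname{ord}\Delta^b$. If the system is irregular and $\gamma(u)\le\nu$, then Lemma 6.1, the induction hypothesis and Lemma 5 give
$$\mu\le\gamma(u)<\operatorname{ord}E.\tag{9}$$
In every other case Lemma 5 gives $\operatorname{ord}E>\nu$. So $\operatorname{ord}E>\min(\mu,\nu)$ always holds.

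Now use (7). If $\mu>\nu$, then $\operatorname{ord}\Delta>\nu$. If $\mu\le\nu$, the series $\Delta^b$ of least order are positive by induction, so $\Delta\ge0$ and $\operatorname{ord}\Delta=\mu$. Together with (9), this proves (A) and the assertion in (B) about critical levels.

Finally, suppose that there is a surplus at level $v$ with $\gamma(v)\le\nu$. If the system is irregular with $u>v$, then $\gamma(u)<\gamma(v)$ by (8), and the assertion just proved applies. Otherwise at most one sequence with ceiling above $v$ rejects $a$, and Lemma 6.2 applies. If $\sigma(\mathcal X)>\gamma(v)$, then $\operatorname{ord}\Delta=\operatorname{ord}S\le\gamma(v)$. If a child has a surplus of order at most $\gamma(v)-1$, then $\mu\le\gamma(v)$ by induction, and $\operatorname{ord}\Delta=\mu$. ∎

#### 4) Comparing all coefficients

If $h_k\le f_j$ for some $j\ne k$, deleting $X_k$ leaves $S$ unchanged. Call a system *reduced* if it has at least two sequences and admits no such deletion.

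**Claim 8.** *A reduced exact system has no empty sequence. If it is also regular, then one of the following holds, and the children involved are exact and have smaller total length.*

1. *$S=xS^a$ and $\Delta=x\Delta^a$, with $D$ unchanged in the child.*
2. *$S=p(S^a+S^b)$ and $\Delta=p(\Delta^a+\Delta^b)$ for some $b\ne a$, with $D$ smaller by one in both children.*

*Proof.* If $X_k$ were empty, then $h_j+f_j=\sigma(X_j,X_k)\ge h_j+h_k$ for $j\neq k$, so $X_k$ could be deleted.

If $h_k\le\phi$ in a reduced system, then $X_k$ is the only sequence with floor $\phi$. By (R2) it does not reject $a$. So by (R1), at most one sequence rejects $a$, and that sequence has $d_k\ge1$. The two alternatives correspond to no rejecting sequence and to one. The formulas follow from Lemma 5 and (7), since a symbol that starts no sequence has the system itself as its child. ∎

**Lemma 9.** *If an exact system has $\operatorname{ord}\Delta>2\max_kh_k+D$, then $\Delta\succeq0$.*

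*Proof.* Induct on the total length plus the number of sequences. With one sequence, $\Delta=0$.

If a sequence can be deleted, the smaller system has a difference $\Delta'$ with $\Delta\succeq\Delta'$. Since $\Delta'\ge0$ by Lemma 7, we get $\operatorname{ord}\Delta'\ge\operatorname{ord}\Delta$, and induction applies.

Now let the system be reduced. A critical level would satisfy $\gamma(u)\le2\max_kh_k+D$, so the system is regular by Lemma 7(B). By Lemma 7(A), the difference of each child in Claim 8 has order at least $\operatorname{ord}\Delta-1$. In each of these children $2\max_kh_k+D$ has dropped by at least one. Induction and Claim 8 give $\Delta\succeq0$. ∎

With three sequences, the irregular steps can also be controlled coefficient by coefficient. The next lemma is proved in Appendix B.

**Lemma 10.** *Consider an exact system with at most three sequences. If $s\ge0$ is an integer with $s+\operatorname{ord}S\ge D$, then $x^s\Delta\succeq0$.*

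*Proof of Theorem 3.* Lemma 4 gives the lower bound. For the upper bound, take $m$ sequences of length $n$ at pairwise distance at least $2\ell$, and form the system (6). We must show that the coefficient of $z^{n+t}$ in $\Delta/(1-qz)$ is nonnegative.

If $m\le3$, then $\operatorname{ord}S=n+\ell\ge m\ell=D$, and Lemma 10 applies with $s=0$.

Now assume condition 2. If $\operatorname{ord}\Delta>n+(m+1)\ell$, apply Lemma 9. Otherwise write
$$\Delta=\sum_{j\ge J}\delta_jx^{n+j},\qquad \delta_J\ne0,\qquad 0\le J\le(m+1)\ell .$$
The coefficients are integers, so $\delta_J\ge1$ by Lemma 7. Claim 2 and Lemma 4 give $|\delta_j|\le2\cdot3^{mj}$. By (3), the coefficient we need is $\sum_j\delta_jV_j$, where
$$V_j=I_q(n+j,t-j)=\sum_{i=0}^{t-j}\binom{n+t}{i}(q-1)^i .$$
Put $\theta=t/((q-1)n)$. For $1\le i\le t$, the summand of index $i-1$ is at most $\theta$ times the summand of index $i$. Hence $V_{j+1}\le\theta V_j$. Condition 2 gives $3^m\theta\le3^{-mJ-1}$, and so
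$$\sum_j\delta_jV_j\ \ge\ V_J\Big(1-2\cdot3^{mJ}\sum_{i\ge1}(3^m\theta)^i\Big)\ \ge\ 0.\qquad∎$$

### B. Corollaries

For $q=2$, only the term $i=0$ of the inner sum in (1) remains.

**Corollary 11 (Binary case).** *Under the hypotheses of Theorem 3 with $q=2$,*
$$N_2^+(n,t,\ell;m)=\sum_{r\in\{0,\dots,\ell\}^m}\ \prod_k\binom{\ell}{r_k}\sum_{i=0}^{t-e(r)}\binom{n+t-m\ell}{i}.$$

The right side counts the binary words of length $n+t$ within Hamming distance $t$ of each of $m$ words of weight $\ell$ with disjoint supports. Here $r_k$ is the weight of the word on the $k$-th support. This is the extremal count for substitutions in [12].

**Corollary 12 (Long codes).** *Let $m\ge3$ and assume the hypotheses of Theorem 3. Then*
$$N_q^+(n,t,\ell;m)-I_q(n+\ell,t-\ell)=\begin{cases}0,& m\ge t-\ell+3,\\ \ell^m,& m=t-\ell+2.\end{cases}$$
*For fixed $q,t,\ell,m$ with $m\ge 3$ and $g=t-\ell-m+2\ge1$, the same difference is $\ell^m(q-1)^gn^g/g!+O(n^{g-1})$ as $n\to\infty$.*

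*Proof.* The expansion by levels gives
$$S_m=x^{n+\ell}\Big(1+(1-x^2)\sum_{j=1}^{\ell}x^{-2j}\Pr(r_1\ge j)^m\Big)=x^{n+\ell}\big(1+\ell^mx^{m-2}+O(x^{m-1})\big).$$
Now apply (3). ∎

## IV. Worst-Case List Sizes

Let $L(M)$ be the largest number of codewords consistent with $M$ distinct traces. The maximum is over all $q$-ary codes of length $n$ and minimum distance at least $2\ell$. Put $V=I_q(n+\ell,t-\ell)$.

**Theorem 13.** *Let $t>\ell$, and suppose that the length condition and condition 2 of Theorem 3 hold for $m=t-\ell+3$.*

1. *If $V<M\le I_q(n,t)$, then $L(M)$ is the largest $m\in\{2,\dots,t-\ell+2\}$ with $M\le\mathcal N_q(n,t,\ell;m)$, or $1$ if there is none. In this range, $L(M)=t-\ell+2$ exactly when $M\le V+\ell^{\,t-\ell+2}$.*
2. *If $M\le V$, then $L(M)\ge1+\lfloor(n-\ell)/(2\ell-1)\rfloor$.*

*Proof.* For $m\ge2$, we have $L(M)\ge m$ exactly when $M\le N_q^+(n,t,\ell;m)$. The hypotheses for $m=t-\ell+3$ imply those for smaller $m$. So part 1 follows from Theorem 3 and Corollary 12.

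For part 2, take the largest $m$ allowed in Lemma 4. Each $X_k$ has $\ell$ repeats, so it is a subsequence of the prefix of $Z_0$ of length $n+\ell$. That prefix has $V$ supersequences of length $n+t$. ∎

**Example.** Take a binary single-insertion-correcting code and three insertions per trace, so that $\ell=2$ and $t=3$. Let $n\ge8$. In the worst case, unique reconstruction needs $6n+9$ traces [1], while a list of two needs exactly $n+13$. For large $n$, a list of three needs exactly $n+5$. With $n+4$ traces, the list can contain more than $(n-2)/3$ codewords.

## V. Conclusion

We extended the formula of [1] from two codewords to $m$, for every alphabet and minimum distance and for $n\ge(m-1)(2\ell-1)+\ell$. For three codewords the result holds for any number of insertions. For $m\ge4$ it requires $t$ to be at most a small constant times $(q-1)n$. Beyond that range, Lemma 4 still shows that (1) is a lower bound, but we have not proved that it is the maximum. Shorter lengths, and the list sizes of specific codes such as the Varshamov–Tenengolts codes, are also not settled here.

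## VI. Appendix

### A. Lemma 7 when all sequences are empty

Here $G=1$ and the system is regular. Let $h_1$ be the largest ceiling, and let $x\in(0,1)$ be real. If $h_1\le0$, then clearly $S\ge1$.

If $h_1>0$, then (5) gives $d_1\ge2h_1$ and $h_k\le-h_1$ for $k\ne1$. Let $r'$ count the successes among the first $2h_1$ trials of $r_1$. Then $\max_k(h_k-r_k)\le h_1-r'$, so $S\ge\mathbb E\,x^{2(h_1-r')}=1$. Since $S$ is a rational function, this proves (A).

Now suppose that there is a surplus at level $v$. If no ceiling exceeds $v$, then (C2) gives $\gamma(v)=2v<0$, so $\operatorname{ord}\Delta=\operatorname{ord}S\le\gamma(v)$.

Otherwise take $k$ with $h_k>v$. By (C1), $h_k+f_k<0$, so raising $f_k$ by one gives another system. Its series $S'$ satisfies $S'-1\ge0$. The change lowers $A_k(w)$ by $p\Pr(r'=h_k-w-1)$, where $r'$ now has $d_k-1$ trials. So $S-S'$ is a sum of nonnegative terms, one for each level, and the term at level $v$ has order $\gamma(v)$. Hence $\Delta=(S-S')+(S'-1)$ has order at most $\gamma(v)$. ∎

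### B. Proof of Lemma 10

Induct on the total length plus the number of sequences, for all $s$ at once. With one sequence, $\Delta=0$. If a sequence can be deleted, then $S$ is unchanged, $D$ does not increase, and induction applies. For a reduced regular system, use Claim 8. The children satisfy the hypothesis with $s+1$ in its first alternative and with $s$ in its second.

Now let the system be reduced and irregular. By (P) it has three sequences. In a reduced system at most one $d_k$ is zero. After renumbering, $d_1,d_2\ge1$ and one of the following holds.

- The three first symbols are distinct.
- $X_1$ and $X_2$ share a first symbol, $X_3$ has a different one, and $d_3=0$.

**A polynomial form of $S$.** Let $\Lambda$ be the linear map on polynomials in $y_1,y_2,y_3$ given by
$$\Lambda(y_1^{\alpha_1}y_2^{\alpha_2}y_3^{\alpha_3})=x^{\max_k(|X_k|-\alpha_k)}.$$
Put
$$P_0=1+y_1y_2y_3,\quad P_1=y_1+y_2y_3,\quad P_2=y_2+y_1y_3,\quad P_3=y_3+y_1y_2,\quad \Pi=P_1^{d_1}P_2^{d_2}P_3^{d_3}.$$
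Then $p\Lambda(P_0Q)=\Lambda(Q)$ for every polynomial $Q$. Choosing the term $y_k$ from $r_k$ of the factors $P_k$ gives a monomial of $\Pi$ with
$$|X_k|-\alpha_k=2(h_k-r_k)+r_1+r_2+r_3-D.\tag{10}$$
It follows that $S=p^D\Lambda(\Pi)$. The hypothesis says that $\Lambda$ sends every monomial of $\Pi$ to a power of $x$ with exponent at least $-s$.

**Systems on the shortened lists.** An exact system on given sequences is specified by nonnegative integers $d_k$ such that the numbers $|X_k|+d_k$ have equal parity and $d_e(X_j,X_k)\ge d_j+d_k$. For each first symbol $b$ we choose such a system on $\mathcal X^b$, and call its series $S_b'$.

The list $\mathcal X^b$ arises by shortening either $X_k$ alone or both other sequences, for some $k$. Let $y_{(b)}$ be the product of the variables of the shortened sequences; it is one of the two terms of $P_k$. The two distances from $X_k$ change by $\pm1$, and the third distance does not decrease.

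If $d_k\ge1$, lower $d_k$ by one. Then $S_b'=p^{D-1}\Lambda(y_{(b)}\Pi/P_k)$. Every monomial here occurs in $\Pi$, so the hypothesis holds with the same $s$.

If $d_k=0$, then $k=3$. The new distances from $X_3$ are at least $d_1-1$ and $d_2-1$, and have the same parities as these numbers. By the triangle inequality their sum is at least $d_1+d_2$. So one of the triples $(d_1+1,d_2-1,0)$ and $(d_1-1,d_2+1,0)$ is valid, and
$$S_b'=p^D\Lambda\big(y_{(b)}P_i^2\,\Pi/(P_1P_2)\big)\quad\text{for some }i\in\{1,2\}.$$
This system also satisfies the hypothesis. Indeed, with primes denoting its data, $|X_1'|+|X_2'|\ge d_e(X_1',X_2')\ge D$, and therefore
$$\operatorname{ord}S_b'\ge h_1'+h_2'=\tfrac12\big(|X_1'|+|X_2'|+D\big)\ge D.$$
By symmetry we may assume that $i=1$ when $X_3$ alone is shortened.

**The remaining inequality.** Claim 1 gives $G=\kappa\sum_bG(\mathcal X^b)$, summed over the first symbols. Here $\kappa=p$ if there are two of them, and $\kappa=p/(1+p)$ if there are three, in which case $q\ge3$. By induction it suffices to prove
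$$x^s\Big(S-\kappa\sum_bS_b'\Big)\succeq0.\tag{11}$$

Using $p\Lambda(P_0Q)=\Lambda(Q)$, we can write $S-\kappa\sum_bS_b'=\kappa p^D\Lambda(R)$ for a polynomial $R$, as follows. Put $U_k=y_k^2-1$. If $d_3=0$, then $R$ is $\Pi/(P_1P_2)$ times one of
$$
\begin{aligned}
P_0P_1P_2-y_3P_1^2-y_1y_2P_1^2&=(y_1y_2+y_2^2y_3)\,U_1U_3,\\
P_0P_1P_2-y_3P_1^2-y_1y_2P_2^2&=y_1y_2\,U_2U_3+y_2^2y_3\,U_1U_3,\\
(1+P_0)P_1P_2-P_0(y_1P_2+y_2P_1)-y_3P_1^2&=y_2^2y_3\,U_1U_3.
\end{aligned}
$$
The first two lines cover two first symbols, and the last line covers three. If $d_3\ge1$, then $R$ is $\Pi/(P_1P_2P_3)$ times
$$(1+P_0)P_1P_2P_3-P_0(y_1P_2P_3+y_2P_1P_3+y_3P_1P_2)=y_1y_2y_3\,U_1U_2U_3.$$
All four identities follow by expanding.

The monomials $y_1y_2$ and $y_2^2y_3$ occur in $P_1P_2$, and $y_1y_2y_3$ occurs in $P_1P_2P_3$. So $R$ is a sum of monomials $y^\alpha$ of $\Pi$, each multiplied by distinct factors $U_k$. By (10), the three numbers $n_k=|X_k|-\alpha_k$ have equal parity. Summing over integers $w$ of that parity,
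$$\Lambda(y^\alpha)=(1-x^2)\sum_wx^w\prod_k\mathbf 1[n_k\le w].$$
Multiplying by $U_k$ replaces $\mathbf 1[n_k\le w]$ by $\mathbf 1[n_k=w+2]$. Hence
$$\Lambda(R)=(1-x^2)\sum_w\beta_wx^w$$
with finitely many nonzero terms and all $\beta_w\ge0$.

The left sides of the identities show that $R$ is $P_0\Pi$ or $(1+P_0)\Pi$, minus a polynomial with nonnegative coefficients. If $\Lambda(R)\ne0$, its lowest term is positive, so its exponent is at least $\operatorname{ord}\Lambda(P_0\Pi)\ge-s-1$. Thus $\beta_w=0$ for $w<-s-1$. Since $p(1-x^2)=x(1-x)$, the left side of (11) equals
$$\kappa\,p^{D-1}(1-x)\sum_w\beta_w\,x^{s+w+1}\ \succeq\ 0.\qquad∎$$
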